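# A Sharp Gap Threshold for a System of Extended General Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the six-operator system of extended general variational inequalities of Noor et al. can be solved on bounded convex sets, when the operators are strongly monotone and Lipschitz continuous. The answer is an explicit number $\Gamma$, quadratic in the mismatch between the data of the two inequalities. Suppose that the mismatch bounds are not all zero and that the two operator angles have sum strictly between $0$ and $\pi/2$. Then every system has a pair with gap at most $\Gamma$, and an inverse-free method converges to such a pair linearly. In every infinite-dimensional Hilbert space, some affine system has no pair with gap below $\Gamma$. In $\mathbb R^d$ solutions exist, but reaching a gap below $\Gamma$ takes $2^{\Omega(d)}$ operator evaluations in the worst case, even with randomization. For rational affine systems on a common simplex with $h_1=h_2=I$, gap $\le\Gamma$ is attainable in polynomial time, whereas gap $<\Gamma$ is PPAD-complete.

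**Keywords:** Variational inequalities, gap function, inverse-free methods, lower bounds, PPAD.

## 1 Introduction

A basic fact of the theory begun by Stampacchia [17] is that a variational inequality with a strongly monotone Lipschitz operator has a unique solution, which a projection method finds at a linear rate. Much later work seeks the same conclusion for coupled inequalities. Yang et al. [18] gave a parallel projection method that uses inverse operators. Noor et al. [14] introduced a system with six operators and two convex sets, and proposed Gauss-Seidel methods that need no inverses. Kim [11] studied the same system for relaxed cocoercive operators.

When the two inequalities of [14] have the same data, a single extended general variational inequality supplies a solution. We ask how much of this survives when the data are only close. The convergence analysis of [14] does not answer the question. It concerns a pair of projection equations whose solutions need not solve the system, and can have a gap of first order in the mismatch (Example 1).

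In this paper, we show that the best possible guarantee is of second order in the mismatch, and we find its exact value $\Gamma$, given in (3). This holds whenever the operator angles have sum in $(0,\pi/2)$. For sum $0$ the worst-case gap is $0$, and for sum at least $\pi/2$ and nonzero mismatch it is infinite. In finite dimensions, the same number $\Gamma$ separates dimension-free linear convergence from exponential query complexity. Thus no change of step sizes or update order, and no access to inverses, improves the guarantee at subexponential cost.

Our lower bounds start from known results on maps without approximate fixed points [3], on the query complexity of Brouwer's theorem [2,10,15], and on bimatrix games [4]. These give hardness at some small or unspecified accuracy, as does the recent CLS-completeness theorem for bilinear stationary points [1]. The new step is a construction (Lemma 3) that raises such an accuracy to exactly $\Gamma$, with no loss, while preserving the prescribed operator constants. Tight inapproximability constants are known for graphical games [5]. We know of no earlier one for systems of strongly monotone variational inequalities.

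## 2 Preliminaries and Basic Results

Let $\mathcal H$ be a real Hilbert space, and let $\Omega_1,\Omega_2\subset\mathcal H$ be nonempty, closed, bounded and convex. An operator $T$ has *constants* $(\alpha,\beta)$, where $0<\alpha\le\beta$, if
$$\langle Tu-Tv,u-v\rangle\ge\alpha\|u-v\|^2,\qquad \|Tu-Tv\|\le\beta\|u-v\|\qquad\forall u,v\in\mathcal H.$$
Such an operator is bijective. The system of [14] involves six such operators $T_i,g_i,h_i$. The $g_i$ only parametrize the test points, so by surjectivity they drop out. Call $(x,y)$ *feasible* if $h_1(y)\in\Omega_1$ and $h_2(x)\in\Omega_2$. The problem is to find a feasible pair with
$$\langle T_1x,v-h_1(y)\rangle\ge0\quad\forall v\in\Omega_1,\qquad \langle T_2y,v-h_2(x)\rangle\ge0\quad\forall v\in\Omega_2.\tag{1}$$

Two special cases will be used.

**I.** If $h_1=h_2=I$ and $\Omega_1=\Omega_2$, we call (1) a *common-set system*.

**II.** If $T_i=T$, $h_i=h$ and $\Omega_i=\Omega$, then $(u,u)$ solves (1) whenever
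$$h(u)\in\Omega,\qquad\langle Tu,v-h(u)\rangle\ge0\quad\forall v\in\Omega.\tag{2}$$

**Definition 1.** The *gap* of a feasible pair is $G=G_1+G_2$, where
$$G_1=\max_{v\in\Omega_1}\langle T_1x,h_1(y)-v\rangle,\qquad G_2=\max_{v\in\Omega_2}\langle T_2y,h_2(x)-v\rangle.$$

Both terms are nonnegative, and $G=0$ exactly at the solutions of (1). In finite dimensions a solution exists, by the Hartman-Stampacchia theorem [9] for the map $(q,p)\mapsto(T_1h_2^{-1}p,\,T_2h_1^{-1}q)$ on $\Omega_1\times\Omega_2$.

**Definition 2.** Let $\sigma_i(w)=\max_{v\in\Omega_i}\langle w,v\rangle$. The class $\mathcal S$ consists of the systems (1) such that:

(i) $T_1,T_2$ have constants $(\alpha_T,\beta_T)$, and $h_1,h_2$ have constants $(\alpha_h,\beta_h)$;

(ii) $\|T_1u-T_2u\|\le\delta_T$ and $\|h_1(u)-h_2(u)\|\le\delta_h$ for all $u$;

(iii) $\sigma_1-\sigma_2$ is $\delta_\Omega$-Lipschitz.

The least constant in (iii) is the Demyanov distance between the sets, see [6]. It is always finite, and for translates it is the length of the translation. We put
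$$\varphi_T=\arccos\frac{\alpha_T}{\beta_T},\qquad\varphi_h=\arccos\frac{\alpha_h}{\beta_h},\qquad\varphi=\varphi_T+\varphi_h,\qquad\omega=\delta_h+\delta_\Omega.$$
For $\varphi<\pi/2$, we also put $\nu=\beta_T\beta_h\cos\varphi$, $\mu=\nu/\beta_h^2$ and
$$\Gamma=\frac{\big(\beta_h\delta_T+\beta_T(\delta_h+\delta_\Omega)\big)^2}{4\beta_T\beta_h\cos(\varphi_T+\varphi_h)}.\tag{3}$$
For common-set systems we take $\alpha_h=\beta_h=1$ and $\omega=0$, so that $\Gamma=\delta_T^2/(4\alpha_T)$.

In [14], system (1) is identified with the equations
$$h_1(y)=P_{\Omega_1}[g_1(x)-\rho_1T_1x],\qquad h_2(x)=P_{\Omega_2}[g_2(y)-\rho_2T_2y].$$
The two problems are different.

**Example 1.** Let $\Omega_i=[-1,1]$, $g_i=h_i=I$, $T_1x=x-a$ and $T_2y=y+a$, where $0<a\le1$. With $\rho_i=1/2$ and unit relaxation parameters, the hypotheses of [14, Theorem 4] hold. The iterates converge to $(-a/3,a/3)$, whose gap is $\frac{8a}{3}(1-\frac a3)$. Here $\Gamma=a^2$, and $(a,-a)$ solves (1).

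The next lemma is the usual addition of operator angles, compare [16].

**Lemma 1.** *Let $T,h$ have constants $(\alpha_T,\beta_T)$ and $(\alpha_h,\beta_h)$, with $\varphi<\pi/2$. Then*
$$\langle Tu-Tv,h(u)-h(v)\rangle\ge\nu\|u-v\|^2.$$
*Hence $Th^{-1}$ has constants $(\mu,\beta_T/\alpha_h)$, and (2) has a unique solution.*

*Proof.* Let $r=\|u-v\|>0$. The components of $Tu-Tv$ and $h(u)-h(v)$ along $u-v$ are at least $r\beta_T\cos\varphi_T$ and $r\beta_h\cos\varphi_h$. Their orthogonal components have norms at most $r\beta_T\sin\varphi_T$ and $r\beta_h\sin\varphi_h$. This gives the inequality. The rest follows from $\alpha_hr\le\|h(u)-h(v)\|\le\beta_hr$. ∎

We shall use three known results.

**Lemma 2.**

(i) [3] *There is a Lipschitz self-map $f$ of the closed unit ball of $\ell_2$ with $\inf_v\|f(v)-v\|>0$.*

(ii) ([15], building on [2,10]; see also [8].) *There are constants $L_0,\varepsilon_0,c_0>0$ with the following property for large $n$. Let $Q=[0,n^{-1/2}]^n$, with the Euclidean norm. Suppose that a randomized algorithm finds, for every $L_0$-Lipschitz $f:Q\to Q$ and with probability at least $2/3$, a point with $\|f(v)-v\|\le\varepsilon_0$. Then it needs at least $2^{c_0n}$ evaluations of $f$ in the worst case.*

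(iii) [4] *Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with entries in $[0,1]$ is PPAD-hard. Finding an exact equilibrium of a rational bimatrix game is in PPAD.*

## 3 Applications

In this section, we show that two-player games can be studied through systems in $\mathcal S$. Any pair with gap below $\Gamma$ will yield an approximate equilibrium.

**Definition 3.** A *game* consists of nonempty closed bounded convex sets $U,V$ in a Hilbert space $X$, a Lipschitz map $\Phi:X\to X$ and a bounded linear map $\Psi:X\to X$. The *regret* of $(u,v)\in U\times V$ is
$$\operatorname{reg}(u,v)=\max_{u'\in U}\langle u-u',\Phi v\rangle+\max_{v'\in V}\langle u,\Psi(v-v')\rangle.$$

**Example 2.** Let $U=V$ be the standard simplex, and let $\Phi,\Psi$ be cost matrices. A pair with regret at most $\varepsilon$ is an $\varepsilon$-approximate Nash equilibrium.

**Example 3.** Let $f:Q\to Q$ be as in Lemma 2(ii). Let $U$ be the unit ball, $V=Q$, $\Phi=I-f\circ P_Q$ and $\Psi=-I$. Testing with $v'=f(v)$ gives
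$$\operatorname{reg}(u,v)\ge\langle u,\Phi v\rangle+\|\Phi v\|+\langle u,f(v)-v\rangle=\|f(v)-v\|.$$

**Example 4.** We adapt the imitation games of McLennan and Tourky [13] to obtain a linear game with $\inf\operatorname{reg}>0$. Let $f$ be as in Lemma 2(i), with Lipschitz constant $L$. In $X=\ell_2\oplus\ell_2\oplus\mathbb R^2$, put
$$U=\overline{\operatorname{conv}}\{(a,0,\|a\|^2,1):\|a\|\le1\},\qquad V=\overline{\operatorname{conv}}\{(b,f(b),\|b\|^2,1):\|b\|\le1\},$$
$$\Phi(b,w,r,r')=(-2w,0,r',0),\qquad\Psi(b,w,r,r')=(-2b,0,0,r).$$
Regard finite convex combinations as expectations over $a$ and $b$, and write $\bar a=\mathbb Ea$ and $\bar f=\mathbb Ef(b)$. The two costs are $\mathbb E\|a\|^2-2\langle\bar a,\bar f\rangle$ and $\mathbb E\|b\|^2-2\langle\bar a,\mathbb Eb\rangle$. Therefore
$$\operatorname{reg}=\mathbb E\|a-\bar f\|^2+\mathbb E\|b-\bar a\|^2.$$
It follows that
$$\|f(\bar a)-\bar a\|\le\|f(\bar a)-\bar f\|+\|\bar f-\bar a\|\le(L+1)\sqrt{\operatorname{reg}}.$$
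By continuity, the regret is bounded away from zero on $U\times V$.

The following lemma is the main construction. It joins two strategy sets and one extra point into a single set, a device reminiscent of the symmetrization of games in [7]. Near the extra point the gap cannot fall below $1$. A pair with smaller gap is forced onto the two strategy sets.

**Lemma 3.** *Let $K_1,K_2$ be nonempty closed convex subsets of the ball of radius $R$ about $0$ in a Hilbert space $W$. Let $A:W\to W$ be $L$-Lipschitz. Assume that $0\in K_1$ and that $A0$ is orthogonal to $K_1$. Given $\kappa>0$ and $\lambda\in(0,1]$, choose*
$$B\ge\max\{1,\kappa,R\|A0\|+LR^2\},\qquad\ell=100B/\lambda,\qquad M=\ell^2.$$
*In $\mathbb R^2\oplus W$, let $e=(1,0,0)$ and*
$$\Omega=\operatorname{conv}\Big(\{0\}\cup\big(\{(M,0)\}\times K_1\big)\cup\big(\{(-1/\ell,1)\}\times K_2\big)\Big),$$
$$F_0(s,t,z)=(s,\ \kappa t+\ell/2,\ Az).$$
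*Write $p,q\in\Omega$ as*
$$p=a_1(M,0,k_1)+a_2(-1/\ell,1,k_2),\qquad q=b_1(M,0,l_1)+b_2(-1/\ell,1,l_2),$$
*where $k_i,l_i\in K_i$, $a_i,b_i\ge0$, $a_1+a_2\le1$ and $b_1+b_2\le1$. Put*
$$\hat G_1=\max_{v\in\Omega}\langle F_0p-e,q-v\rangle,\qquad\hat G_2=\max_{v\in\Omega}\langle F_0q+e,p-v\rangle.$$
*If $\lambda\hat G_1+\hat G_2<1$, then $a_2,b_1\ge1/2$ and*
$$\max_{v\in K_1}\langle Ak_2,l_1-v\rangle+\max_{v\in K_2}\langle Al_1,k_2-v\rangle<3/\lambda.\tag{4}$$

*Proof.* The set $\Omega$ is closed, since it is the convex hull of three weakly compact convex sets. Write $p=(s,t,z)$ and $q=(s',t',z')$. Then $s'=Mb_1-b_2/\ell\in[-1/\ell,M]$ and $\|z'\|\le R(b_1+b_2)$. Hence
$$\langle Az,z'\rangle\ge-B(b_1+b_2),$$
$$\langle Az',z\rangle=a_1\langle Az'-A0,k_1\rangle+a_2\langle Az',k_2\rangle\ge-B(b_1+b_2)-Ba_2.$$
Test $\hat G_1$ with $v=0$ and $v=Me$, and test $\hat G_2$ with $v=0$. Since $\ell/2\ge B$, we obtain
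$$\hat G_1\ge(s-1)s'+M(1-s)_++\tfrac\ell2b_2-B(b_1+b_2),\tag{5}$$
$$\hat G_2\ge(s'+1)s-B(b_1+b_2).\tag{6}$$

*Step 1: $s'$ is large.* Use $(s'+1)s=1+s'+(s-1)(1+s')$ and $\lambda\ell/2=50B$. From (5) and (6),
$$\lambda\hat G_1+\hat G_2-1\ge\Big[(s-1)\big(1+(1+\lambda)s'\big)+\lambda M(1-s)_+\Big]+(M-2B)b_1+(48B-1/\ell)b_2.$$
The last two terms are nonnegative, so the bracket is negative. This is impossible for $s\ge1$, because $s'\ge-1/\ell$. Thus $s<1$ and $(1+\lambda)s'>\lambda M-1$. In particular,
$$s'+1>\lambda M/2=50B\ell.$$

*Step 2: $b_1$ is close to $1$.* From (6) and $\hat G_2<1$, we get $(s'+1)s<2B$, and so $s<1/2$. From (5) and $\hat G_1<1/\lambda$,
$$(1-s)(M-s')<1/\lambda+B\le\ell/50.$$
Therefore $M(1-b_1)\le M-s'<\ell/25$, and $1-b_1<1/\ell$.

*Step 3: $a_2$ is close to $1$.* Let $\Lambda=\langle F_0q+e,\cdot\rangle$ and $w=(-1/\ell,1,k_2)$. We have $\Lambda(M,0,k_1)\ge M(s'+1)-B\ge0$. By Step 2,
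$$\Lambda(w)\le-\frac{s'+1}{\ell}+\frac\ell2+2B\le-\frac\ell4.$$
Hence
$$1>\hat G_2\ge\Lambda(p)-\Lambda(w)\ge(a_2-1)\Lambda(w)\ge(1-a_2)\ell/4,$$
so $1-a_2<4/\ell$.

*Step 4.* Replacing $l_1$ in $q$, or $k_2$ in $p$, by another point of the same set gives a point of $\Omega$. Thus
$$\hat G_1\ge b_1\max_{v\in K_1}\langle Az,l_1-v\rangle,\qquad\hat G_2\ge a_2\max_{v\in K_2}\langle Az',k_2-v\rangle.$$
Steps 2 and 3 give $a_2,b_1\ge1/2$, $\|z-k_2\|\le8R/\ell$ and $\|z'-l_1\|\le2R/\ell$. The left side of (4) is therefore at most
$$2(\hat G_1+\hat G_2)+20B/\ell<2/\lambda+\lambda/5<3/\lambda.\qquad∎$$

We now realize this construction with the prescribed constants.

**Lemma 4.** *Let $0<\varphi<\pi/2$, $\Gamma>0$, $\lambda\in(0,1]$ and $\varepsilon>0$. For every game there is a system in $\mathcal S$ on $\mathbb R^3\oplus X^3$ such that every feasible pair with $\lambda G_1+G_2<\Gamma$ explicitly determines a pair $(u,v)$ with $\operatorname{reg}(u,v)<\varepsilon$. Moreover:*

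(a) *$T_1-T_2$ and $h_1-h_2$ are constant, and $\Omega_1$ is a translate of $\Omega_2$. The operators are affine if $\Phi$ is.*

(b) *The sets have diameter at most $C\sqrt\Gamma$. Here $C$ depends only on $\alpha_T,\beta_T,\alpha_h,\beta_h,\lambda,\varepsilon$ and on given bounds for $\operatorname{Lip}\Phi$, $\|\Phi(0)\|$, $\|\Psi\|$ and the norms of points of $U$ and $V$.*

(c) *Given these bounds, the sets depend on $\Phi$ only through $\Phi(0)$. Each evaluation of $T_i$, $h_i$ or their inverses takes at most one further evaluation of $\Phi$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\oplus\mathbb R$, and put
$$\zeta_T=\beta_T\exp(i\varphi_T),\qquad\zeta_h=\beta_h\exp(-i\varphi_h),\qquad\zeta=\zeta_T/\zeta_h.$$
Then $\operatorname{Re}\zeta=\mu$ and $\Gamma=(\delta_T+|\zeta|\omega)^2/(4\mu)$.

Replacing each operator $T$ by $rT(\cdot/r)$ and each set $\Omega_i$ by $r\Omega_i$ preserves the operator constants. It multiplies mismatches by $r$ and gaps by $r^2$. We may therefore assume
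$$\delta_T+|\zeta|\omega=2\mu,\qquad\text{so that}\qquad\Gamma=\mu.\tag{7}$$

*The game.* Put $\tau_T=(\alpha_T+\beta_T)/2$, $\tau_h=(\alpha_h+\beta_h)/2$ and $\kappa=\tau_T/(\mu\tau_h)$. On $W=X^3$, define
$$E(z_1,z_2,z_3)=\theta\,\big(\Phi z_2-\Phi(0)-\Psi z_2,\ 0,\ 0\big).$$
Since $\varphi>0$, we can choose $\theta>0$ so small that
$$\operatorname{Lip}E\le\max\Big\{\frac{\beta_T-\alpha_T}{\beta_T+\alpha_T},\ \frac{\beta_h-\alpha_h}{\beta_h+\alpha_h}\Big\}.\tag{8}$$
The map $E$ reads only the second component and writes only the first, so $(I+E)^{-1}=I-E$.

Dilating $U$ multiplies the regret by the same factor. Dilating $U$ and $\varepsilon$ together, we may assume $\kappa\theta\varepsilon\ge3/\lambda$. Fix $u_0\in U$ and put
$$K_1=\{(u-u_0,\,0,\,\theta(u-u_0)):u\in U\},\qquad K_2=\{(\theta\Phi(0),\,v,\,\Psi v):v\in V\},$$
$$Az=\kappa\big(z+Ez+(0,\theta\Psi^*u_0,0)\big).$$
Then $0\in K_1$ and $A0\perp K_1$. If $l_1\in K_1$ and $k_2\in K_2$ correspond to $u$ and $v$, then
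$$\langle Ak_2,l_1\rangle=\kappa\theta\langle u-u_0,\Phi v\rangle,\qquad\langle Al_1,k_2\rangle=\kappa\theta\big(\langle u,\Psi v\rangle+\langle u-u_0,\Phi(0)\rangle\big).$$
So the left side of (4) equals $\kappa\theta\operatorname{reg}(u,v)$.

*The operators.* Take $\Omega$ and $\ell$ from Lemma 3, and regard $\Omega$ as a subset of $\mathbb C\oplus\mathbb R\oplus W$ with real first coordinate. Put
$$F(\xi,t,z)=\big(\zeta\xi,\ \mu(\kappa t+\ell/2),\ \mu Az\big).$$
Then $\langle Fp,q\rangle=\mu\langle F_0p,q\rangle$ for $p,q\in\Omega$.

If the first term attains the maximum in (8), let $h(\xi,t,z)=(\zeta_h\xi,\tau_ht,\tau_hz)$. Otherwise let $h(\xi,t,z)=(\zeta_h\xi,\tau_ht,(I-E)(\tau_hz))$. Put $T=F\circ h$. Up to an additive constant, $T(\xi,t,z)$ equals
$$\big(\zeta_T\xi,\ \tau_Tt,\ \tau_Tz+\tfrac{\tau_T}{\tau_h}E(\tau_hz)\big)\qquad\text{or}\qquad(\zeta_T\xi,\ \tau_Tt,\ \tau_Tz),$$
respectively. By (8), $T$ and $h$ have the required constants in both cases.

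*The mismatches.* Let $e'=(\bar\zeta/|\zeta|,0,0)$, so that $F(p+re')=Fp+r|\zeta|e$ for real $r$. Take $g_i=I$ and
$$T_1=T-\tfrac{\delta_T}2e,\qquad h_2=h+\tfrac{\delta_h}2e',\qquad\Omega_2=\Omega-\tfrac{\delta_\Omega}2e',$$
$$T_2=T+\tfrac{\delta_T}2e,\qquad h_1=h-\tfrac{\delta_h}2e',\qquad\Omega_1=\Omega+\tfrac{\delta_\Omega}2e'.$$
This system belongs to $\mathcal S$. A pair $(x,y)$ is feasible exactly when $p=h(x)+\frac\omega2e'$ and $q=h(y)-\frac\omega2e'$ lie in $\Omega$. By (7),
$$T_1x=Fp-\mu e,\qquad T_2y=Fq+\mu e.$$
Hence $G_i=\mu\hat G_i=\Gamma\hat G_i$. If $\lambda G_1+G_2<\Gamma$, then Lemma 3 gives $\operatorname{reg}(u,v)<\varepsilon$. The pair is recovered from $p=(s,t,z)$ and $q=(s',t',z')$ by
$$v=\frac{z_2}{t},\qquad u=u_0+\frac{M\,(z_1'-t'\theta\Phi(0))}{s'+t'/\ell}.$$
Properties (a)-(c) follow from the formulas. ∎

**Remark 1.** The space can be enlarged by adding an orthogonal summand on which $T$ and $h$ act as $\tau_TI$ and $\tau_hI$ and the sets are $\{0\}$. If $\alpha_h=\beta_h=1$ and $\omega=0$, the construction gives a common-set system. In that case $e'$ is not used, and we may replace $\mathbb C$ by $\mathbb R$ and $\zeta,\zeta_T$ by $\alpha_T$.

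## 4 Main Results

We first prove the upper bound. In (1), the operator $T_1$ is paired with $h_1$ and $\Omega_1$. We pair it instead with $h_2$ and $\Omega_2$, and likewise pair $T_2$ with $h_1$ and $\Omega_1$. This gives two independent inequalities of type (2), with gaps
$$\gamma_1(x)=\max_{v\in\Omega_2}\langle T_1x,h_2(x)-v\rangle,\qquad\gamma_2(y)=\max_{v\in\Omega_1}\langle T_2y,h_1(y)-v\rangle.$$

**Theorem 1.** *Let $\varphi<\pi/2$. For every system in $\mathcal S$ and every feasible pair,*
$$G(x,y)\le\Gamma+\gamma_1(x)+\gamma_2(y).$$
*In particular, the solutions $x^*$ and $y^*$ of (2) for $(T_1,h_2,\Omega_2)$ and $(T_2,h_1,\Omega_1)$ satisfy $G(x^*,y^*)\le\Gamma$.*

*Proof.* Put $d=T_1x-T_2y$ and $\sigma=\sigma_1-\sigma_2$. Writing the four gaps with support functions gives
$$G-\gamma_1-\gamma_2=-\langle d,h_2(x)-h_1(y)\rangle+\sigma(-T_1x)-\sigma(-T_2y).$$
The last two terms together are at most $\delta_\Omega\|d\|$. Let $a=T_1x-T_1y$ and $b=h_2(x)-h_2(y)$. By Definition 2, there are vectors $c,m$ with $d=a+c$ and
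$$G-\gamma_1-\gamma_2\le-\langle a+c,\,b+m\rangle,\qquad\|c\|\le\delta_T,\quad\|m\|\le\omega.$$
If $x=y$, the right side is at most $\delta_T\omega\le\Gamma$.

Otherwise, let $r=\|a\|/\|b\|$, and let $\psi$ be the angle between $a$ and $b$. It is acute by Lemma 1. Let $Z$ be $r$ times the orthogonal map that rotates $b$ into the direction of $a$ and fixes $\{a,b\}^\perp$. Then
$$Zb=a,\qquad\|Z\|=r,\qquad\langle Zw,w\rangle\ge r\cos\psi\,\|w\|^2\quad\forall w.$$
For $w=b+m$ we have $a+c=Zw-Zm+c$. Therefore
$$-\langle a+c,w\rangle\le-r\cos\psi\,\|w\|^2+(\delta_T+r\omega)\|w\|\le\frac{(\delta_T+r\omega)^2}{4r\cos\psi}=\frac{(\delta_T\|b\|+\omega\|a\|)^2}{4\langle a,b\rangle}.$$
Now $\|a\|\le\beta_T\|x-y\|$, $\|b\|\le\beta_h\|x-y\|$ and $\langle a,b\rangle\ge\nu\|x-y\|^2$. So the last quotient is at most $\Gamma$. ∎

The pair $(x^*,y^*)$ can be computed without inverses. We combine the classical projection step with the correction used in [14].

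**Algorithm 1.** Put $L=\beta_T/\alpha_h$, $\rho=\mu/L^2$ and $r_0=\sqrt{1-\mu^2/L^2}$. Fix an integer $m\ge1$ with $\sin^m\varphi_h\le(1-r_0)/5$. Given $(T,h,\Omega)$, $u_0\in\mathcal H$ and $v_0\in\Omega$, compute
$$v_{n+1}=P_\Omega[v_n-\rho Tu_n].$$
Obtain $u_{n+1}$ from $u_n$ by $m$ applications of the map
$$u\mapsto u-\frac{\alpha_h}{\beta_h^2}\big(h(u)-v_{n+1}\big).$$
Denote the iterates $(u_n,v_n)$ by $(x_n,p_n)$ for $(T_1,h_2,\Omega_2)$, and by $(y_n,q_n)$ for $(T_2,h_1,\Omega_1)$.

**Theorem 2.** *Let $\varphi<\pi/2$. There are $C>0$ and $r\in(0,1)$, depending only on $\alpha_T,\beta_T,\alpha_h,\beta_h$, with the following property. For a system in $\mathcal S$ whose sets have diameter at most $D$, put $R_0=D+\|h_2(x_0)-p_0\|+\|h_1(y_0)-q_0\|$. Then for $n\ge1$,*
$$\|x_n-x^*\|+\|y_n-y^*\|\le CR_0r^n,\qquad G(h_2^{-1}p_n,\,h_1^{-1}q_n)\le\Gamma+CR_0^2r^n.$$

*Proof.* Let $F=Th^{-1}$, and let $u^*$ solve (2). Put
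$$a_n=\|v_n-h(u^*)\|,\qquad b_n=\alpha_h\|u_n-h^{-1}v_n\|,\qquad\eta=\sin^m\varphi_h.$$
By Lemma 1, $I-\rho F$ is $r_0$-Lipschitz. Also $\|Tu_n-Fv_n\|\le Lb_n$ and $\rho L\le1$. The correction map is $\sin\varphi_h$-Lipschitz and fixes $h^{-1}v_{n+1}$. Hence
$$a_{n+1}\le r_0a_n+b_n,\qquad b_{n+1}\le\eta(b_n+a_n+a_{n+1})\le2\eta(a_n+b_n).$$
The matrix of this recursion has spectral radius below $1$, because $(1-r_0)(1-2\eta)>2\eta$. This proves the first estimate.

For $v\in\Omega$, the projection inequality gives
$$\langle Fv_{n+1},v_{n+1}-v\rangle\le D\big(\rho^{-1}\|v_{n+1}-v_n\|+\|Fv_{n+1}-Tu_n\|\big).$$
The right side is at most a constant times $D(a_n+b_n)$. The second estimate now follows from Theorem 1. ∎

We next show that Theorem 1 cannot be improved.

**Theorem 3.** *Let $\mathcal H$ be infinite-dimensional, and let $\delta_T+\delta_h+\delta_\Omega>0$. Then*
$$\sup_{\mathcal S}\ \inf_{(x,y)\text{ feasible}}G(x,y)=\begin{cases}0,&\varphi=0,\\ \Gamma,&0<\varphi<\pi/2,\\ \infty,&\varphi\ge\pi/2.\end{cases}$$
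*In the middle case, the supremum is attained by affine operators on sets of diameter at most $C\sqrt\Gamma$, where $C$ depends only on $\alpha_T,\beta_T,\alpha_h,\beta_h$. The displayed formula also holds with $\max\{G_1,G_2\}$ in place of $G$.*

*Proof.* Let $0<\varphi<\pi/2$. Theorem 1 gives the upper bound. Apply Lemma 4 and Remark 1 to the linear game of Example 4, with $\varepsilon=\inf\operatorname{reg}>0$. We obtain an affine system on $\mathcal H$ in which every feasible pair satisfies
$$\lambda G_1+G_2\ge\Gamma.$$
The choice $\lambda=1$ gives $\min G=\Gamma$. For general $\lambda$ we get $\max\{G_1,G_2\}\ge\Gamma/(1+\lambda)$, and we let $\lambda\to0$.

Let $\varphi\ge\pi/2$. Increasing $\alpha_T$ and $\alpha_h$ shrinks $\mathcal S$ and can produce any angle sum in $(0,\pi/2)$. As this sum tends to $\pi/2$, the value (3) tends to infinity.

Let $\varphi=0$. Then $T_i-\alpha_TI$ and $h_i-\alpha_hI$ are constant. Put $p=h_2(x)$, $q=h_1(y)$ and $r=\alpha_T/\alpha_h$. We have $T_1x=r(p+c_1)$ and $T_2y=r(q+c_2)$ for fixed vectors $c_i$. The function $J=r\langle p+c_1,q+c_2\rangle$ is bounded below on $\Omega_2\times\Omega_1$, and $G_i\le J-\inf J$. Hence $\inf G=0$. ∎

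In particular, the solution in special case II can be destroyed by an arbitrarily small constant shift of the operators, even when $h=I$ and $\beta_T/\alpha_T$ is arbitrarily close to $1$.

In finite dimensions solutions exist, and $\Gamma$ becomes a computational threshold.

**Theorem 4.** *Fix the parameters of $\mathcal S$ with $0<\varphi<\pi/2$ and $\Gamma>0$. There are $c,D>0$ such that the following holds for all large $d$. Suppose that a randomized algorithm returns, with probability at least $2/3$, a feasible pair with $G<\Gamma$ for every system in $\mathcal S$ on $\mathbb R^d$ whose sets have diameter at most $D$. Then it needs at least $2^{cd}$ operator evaluations in the worst case. This remains true if it knows both sets completely and may evaluate the inverses of all the operators.*

*Proof.* Let $n=\lfloor(d-3)/3\rfloor$, and let $f$ be as in Lemma 2(ii). Apply Lemma 4 and Remark 1 to Example 3, with $\lambda=1$ and $\varepsilon=\varepsilon_0$. Here $U$ and $V$ lie in the unit ball, $\operatorname{Lip}\Phi\le1+L_0$, $\|\Phi(0)\|\le1$ and $\|\Psi\|=1$. By Lemma 4(b), the diameters have a bound $D$ independent of $d$.

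By Lemma 4(c), one evaluation of $f$ determines the sets, and each query of the algorithm costs at most one more. One last evaluation suffices to recover $v$ from the output. If $G<\Gamma$, then $\|f(v)-v\|<\varepsilon_0$. So an algorithm with $N$ queries must have $N+2\ge2^{c_0n}$. ∎

By contrast, Theorem 2 reaches gap $\Gamma+\varepsilon$, in the image variables $p_n,q_n$, after $O(\log(2+R_0^2/\varepsilon))$ evaluations and projections in any dimension. The threshold persists when all data are given explicitly.

**Theorem 5.** *Fix rational numbers $0<\alpha<\beta$ and $\delta>0$. Consider common-set systems on a simplex given by rational vertices. Assume that $T_1,T_2$ are rational affine maps with constants $(\alpha,\beta)$, and that $T_1-T_2$ is a constant vector of norm at most $\delta$. Then:*

(i) *a feasible pair with $G\le\delta^2/(4\alpha)$ can be found in polynomial time;*

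(ii) *finding a feasible pair with $G<\delta^2/(4\alpha)$ is PPAD-complete.*

*Proof.* (i) In barycentric coordinates $w$, each inequality (2) is a variational inequality on the standard simplex for a monotone affine map $w\mapsto Sw+b$. Its solutions are obtained by minimizing $\langle w,Sw+b\rangle-t$ over $w$ in the simplex and $t\in\mathbb R$, subject to $Sw+b\ge t\mathbf 1$. This is a convex quadratic program, so it can be solved exactly in polynomial time [12]. Now apply Theorem 1.

(ii) If the vertices are $v_j$, then (1) is the equilibrium problem of the bimatrix game with costs $\langle T_1v_j,v_k\rangle$ and $\langle T_2v_k,v_j\rangle$. An equilibrium has $G=0$, so the problem lies in PPAD.

For hardness, apply Lemma 4, in the common-set form of Remark 1, to Example 2 with $\lambda=1$ and $\varepsilon=1/n$. All parameters can be chosen rational and of polynomial bit length, and the recovery formulas are rational. The nonzero vertices of $\Omega$ are linearly independent. Indeed, the component $z_2$ is a distinct basis vector at each vertex coming from $K_2$ and vanishes at the others. Those coming from $K_1$ are affinely independent and have $s=M$. Thus $\Omega$ is a simplex. A pair with $G<\delta^2/(4\alpha)$ yields a $1/n$-approximate equilibrium, and Lemma 2(iii) applies. ∎

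**Remark 2.** In the minimax application of [14], the $T_i$ are gradients. For common-set systems on $\ell_2$ with $\alpha_T<\beta_T$ and $\delta_T>0$, this assumption does not lower the threshold $\delta_T^2/(4\alpha_T)$.

To see this, use Example 4 and Remark 1. Add a real coordinate to $W$, with unit vector $e_4$, and translate $K_2$ by $Ne_4$. Let $\chi$ be smooth, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/4,\infty)$. Put
$$\pi_0(w)=\chi(\|w\|^2)\,\langle w_1,(\Phi-\Psi)w_2\rangle,$$
and replace $E$ by the gradient of $z\mapsto\theta N^2\pi_0(z/N-e_4)$. Its Lipschitz constant is $O(\theta)$, independently of $N$. For large $N$, it agrees with the old $E$ on $K_1\cup K_2$. The gap estimate of Lemma 4 is therefore unchanged, and $T_1,T_2$ are now gradients of smooth strongly convex functions.

**Remark 3.** The Demyanov distance in Definition 2 cannot be replaced by the Hausdorff distance. Take an extremal common-set system from Theorem 3, with $T_1=T-ae$ and $T_2=T+ae$. On $\mathcal H\oplus\mathbb R$, use the single operator $(p,r)\mapsto(Tp,\alpha_Tr+1/\eta)$ in both inequalities, with the sets
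$$\Omega_1=\{(p,-\eta a\langle e,p\rangle):p\in\Omega\},\qquad\Omega_2=\{(p,\eta a\langle e,p\rangle):p\in\Omega\}.$$
Their Hausdorff distance is $O(\eta)$ as $\eta\to0$. Each gap changes by only $O(\eta^2)$, so $\inf G$ stays bounded away from zero.

## 5 Conclusion

We have found the exact worst-case gap of the system of [14] on bounded sets in infinite-dimensional Hilbert spaces, in terms of the operator constants and a nonzero mismatch between the two inequalities. For angle sums in $(0,\pi/2)$, it is the number $\Gamma$ in (3). An inverse-free method approaches this accuracy linearly. A smaller gap may not exist in infinite dimensions, and requires exponentially many evaluations in finite dimensions. For explicit affine common-set systems, finding one is PPAD-complete. Two cases remain open: the exact value for sets whose diameter is small compared with the mismatch, and the exact value when each of $T_1,T_2,h_1,h_2$ has its own constants.
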